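# A short proof of the oracle property of penalized expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the oracle theorems of Liao, Park and Choi (2019) for expectile regression with SCAD and adaptive LASSO penalties. As in their work, the dimension and the true coefficients are fixed, the design is deterministic with a positive definite limiting Gram matrix, and the errors are i.i.d. with zero expectile. The tuning rates are unchanged. One inequality, read off from the first-order conditions, gives the convergence rate for both penalties, and sparsity and asymptotic normality follow from the same conditions. The errors need only have a finite variance and no atom at zero, and the SCAD result holds for every local minimizer.

**Keywords** Adaptive LASSO · Expectile regression · First-order conditions · Oracle property · SCAD

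## 1 Introduction

Expectile regression (Newey and Powell 1987) is least squares with different weights on positive and negative residuals. A SCAD penalty (Fan and Li 2001) or an adaptive LASSO penalty (Zou 2006) can be added to select predictors. The resulting estimator has the oracle property if it removes the irrelevant predictors with probability tending to one and estimates the other coefficients with the limit law that would apply if the true model were known.

Liao et al. (2019) establish this property for both penalties in fixed dimension, following the treatment of quantile regression by Wu and Liu (2009). Zhao and Zhang (2018) obtain closely related results. Gu and Zou (2016) and Ciuperca (2021) let the dimension grow, and Atanane et al. (2026) treat distributed $L^k$-quantile regression with a linearized SCAD penalty. The proof of Liao et al. (2019) has four parts: a comparison of objective values on a sphere for the rate, a second comparison for sparsity, an expansion for normality, and an epi-convergence argument (Geyer 1994; Knight and Fu 2000) for the adaptive LASSO.

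The shortest alternative that we know how to assemble from the literature starts from the unpenalized fit on the true model. Its limit law follows from a quadratic expansion and the two convexity lemmas of Hjort and Pollard (1993). One then verifies that this fit is a local minimizer of the SCAD objective, in the manner of Kim et al. (2008) and Fan et al. (2014). This route treats one local minimizer and leaves the adaptive LASSO to a further argument. Loh and Wainwright (2015, 2017) treat all stationary points, even in high dimension, but they require the curvature of the loss to dominate the concavity of the penalty. Liao et al. (2019) make no such assumption.

Our proof uses only the necessary conditions for a minimum. It is simpler in three respects: (i) an exact identity for the score replaces the expansion of the objective, so that no convexity lemma, argmin theorem or epi-convergence is needed; (ii) no candidate solution has to be constructed and shown to be a minimizer; and (iii) one inequality serves for SCAD, for the adaptive LASSO and for the pilot estimator in its weights. Beyond Markov's inequality and Slutsky's theorem, the only probabilistic tool is the Lindeberg–Feller theorem.

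The individual devices have precedents, and our contribution is their combination. Pairing the first-order conditions with the estimation error is the starting point of Loh and Wainwright (2015). The averaged Hessian is classical and appears in Loh and Wainwright (2017). Gu and Zou (2016) use the two-sided curvature bounds of the expectile loss. For least squares, Huang and Xie (2007) first prove crude consistency and then exploit the flat part of SCAD, and Xiong et al. (2011) derive the oracle property for consistent fixed points of a SCAD algorithm. Deducing sparsity by comparing the score with the slope of the penalty goes back to Fan and Li (2001) and Zou (2006).

Section 2 records the identity for the loss. Section 3 states the results, and Sect. 4 discusses their scope. The proofs are in the Appendix.

## 2 Expectile

Fix $\tau\in(0,1)$ and define

$$
\rho_\tau(e)=|\tau-I(e<0)|\,e^2,\qquad h_\tau(e)=2|\tau-I(e<0)|,\qquad g_\tau(e)=\rho_\tau'(e)=h_\tau(e)\,e .
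$$

The $\tau$th expectile of a square integrable variable $\epsilon$ is the minimizer of $m\mapsto \mathrm E\rho_\tau(\epsilon-m)$. It is zero exactly when $\mathrm Eg_\tau(\epsilon)=0$. Our $g_\tau$ has the opposite sign to that of Liao et al. (2019), which does not affect any variance.

The function $g_\tau$ is continuous and piecewise linear with slope $h_\tau$. Hence, for all $e$ and $t$,

$$
g_\tau(e-t)=g_\tau(e)-t\,\bar h(e,t),\qquad \bar h(e,t)=\int_0^1h_\tau(e-vt)\,\mathrm dv. \tag{1}
$$

With $\kappa=2\min(\tau,1-\tau)$, the definition gives

$$
\kappa\le \bar h(e,t)\le 2,\qquad\text{and}\qquad \bar h(e,t)=h_\tau(e)\ \text{ if } |t|<|e|. \tag{2}
$$

## 3 Penalized expectile regression

Let $y_i=\mathbf x_i^{\mathrm T}\boldsymbol\beta_0+\epsilon_i$ for $i=1,\dots,n$, where neither $p$ nor $\boldsymbol\beta_0\in\mathbb R^p$ depends on $n$. The coefficient $\beta_{j0}$ is nonzero for $j\le q$ and zero for $j>q$. Subscripts 1 and 2 on a bold vector refer to these two blocks, so that $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^{\mathrm T},\mathbf 0^{\mathrm T})^{\mathrm T}$. The subscript 11 marks the leading $q\times q$ block of a matrix. We use the Euclidean norm and its operator norm.

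The objective is

$$
R_n(\boldsymbol\beta)=\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta)+n\sum_{j=1}^p p_{nj}(|\beta_j|), \tag{3}
$$

where $p_{nj}(0)=0$ and, for $t\ge0$ and a tuning parameter $\lambda_n>0$,

$$
p_{nj}'(t)=
\begin{cases}
\min\{\lambda_n,\ (a\lambda_n-t)_+/(a-1)\} & \text{for SCAD, with } a>2,\\[2pt]
\lambda_n|\tilde\beta_j|^{-\gamma} & \text{for the adaptive LASSO, with } \gamma>0 .
\end{cases}
$$

Here $\tilde{\boldsymbol\beta}$ is the unpenalized expectile estimator. If $\tilde\beta_j=0$, the infinite slope stands for the constraint $\beta_j=0$. The SCAD slope lies in $[0,\lambda_n]$, equals $\lambda_n$ on $[0,\lambda_n]$, and vanishes on $[a\lambda_n,\infty)$.

### 3.1 Asymptotic properties

We work under two conditions.

**Condition 1:** The errors are i.i.d. with $\mathrm E\epsilon_1^2<\infty$, $\mathrm Eg_\tau(\epsilon_1)=0$ and $P(\epsilon_1=0)=0$.

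**Condition 2:** The sequence $\mathbf x_1,\mathbf x_2,\dots$ is nonrandom, and $\Sigma_n=n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i^{\mathrm T}$ converges to a positive definite matrix $\Sigma$.

These follow from Conditions 1 and 2 of Liao et al. (2019), who also require fourth moments of the errors and of the design, and a continuous positive error density near zero. Write $\sigma_{g_\tau}^2=\mathrm{Var}\,g_\tau(\epsilon_1)$ and $\mu_{h_\tau}=\mathrm Eh_\tau(\epsilon_1)$.

We take $n$ large enough that $\Sigma_n$ is positive definite. The loss in (3) is then strictly convex and tends to infinity with $\|\boldsymbol\beta\|$. Since the penalties are nonnegative and lower semicontinuous, $R_n$ attains its minimum. In particular, a SCAD local minimizer exists, and $\tilde{\boldsymbol\beta}$ and the adaptive LASSO minimizer $\hat{\boldsymbol\beta}^{(\mathrm{AL})}$ exist and are unique. We let $\hat{\boldsymbol\beta}^{(\mathrm{SCAD})}$ be *any* measurable choice of local minimizer, for example a global one.

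**Theorem 1** (Consistency). *Under Conditions 1 and 2, if $\lambda_n\to0$, then $\|\hat{\boldsymbol\beta}^{(\mathrm{SCAD})}-\boldsymbol\beta_0\|=O_p(n^{-1/2})$.*

**Theorem 2** (Oracle property, SCAD). *Under Conditions 1 and 2, if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{(\mathrm{SCAD})}$ has the following properties:*

*(a) Sparsity: $P(\hat{\boldsymbol\beta}_2=\mathbf 0)\to1$;*

*(b) Asymptotic normality: $\sqrt n(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\xrightarrow{\mathcal L}N\big(\mathbf 0,(\sigma_{g_\tau}^2/\mu_{h_\tau}^2)\Sigma_{11}^{-1}\big)$.*

**Theorem 3** (Oracle property, adaptive LASSO). *Under Conditions 1 and 2, if $\sqrt n\lambda_n\to0$ and $n^{(\gamma+1)/2}\lambda_n\to\infty$, then (a) and (b) hold for $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^{(\mathrm{AL})}$.*

*Remark 1* These statements contain Theorems 1–3 of Liao et al. (2019). A finite variance and the absence of an atom at the expectile are also the conditions under which Holzmann and Klar (2016) obtain asymptotic normality of the sample expectile.

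The proof extends to errors with different distributions under two further conditions.

**Condition 3:** (i) For every $\xi>0$,

$$
\frac1n\sum_{i=1}^n\|\mathbf x_i\|^2\,\mathrm E\big[g_\tau(\epsilon_i)^2I\big(\|\mathbf x_i\||g_\tau(\epsilon_i)|>\xi\sqrt n\big)\big]\to0 .
$$

(ii) $\lim_{\eta\downarrow0}\limsup_n n^{-1}\sum_{i=1}^n\|\mathbf x_i\|^2P(|\epsilon_i|\le\eta)=0$.

**Condition 4:** The matrices $n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i^{\mathrm T}\mathrm{Var}\,g_\tau(\epsilon_i)$ and $n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i^{\mathrm T}\mathrm Eh_\tau(\epsilon_i)$ have positive definite limits $\Sigma^{g_\tau}$ and $\Sigma^{h_\tau}$.

**Corollary 1** *Let the errors be independent, with finite variances and $\tau$th expectile zero. Then Theorems 1–3 hold with Conditions 3 and 4 in place of Condition 1, and with covariance matrix $(\Sigma_{11}^{h_\tau})^{-1}\Sigma_{11}^{g_\tau}(\Sigma_{11}^{h_\tau})^{-1}$ in (b).*

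*Remark 2* Unlike the three theorems, this corollary assumes more than its counterpart in Liao et al. (2019). Their version has only $n^{-1}\max_{i\le n}\|\mathbf x_i\|^2\mathrm{Var}\,g_\tau(\epsilon_i)\to0$ in place of our Condition 3, and that is not sufficient. Two examples at the end of the Appendix satisfy their assumptions and show that neither part of Condition 3 can be dropped.

## 4 Discussion

The proof is short because the curvature bounds in (2) hold everywhere and for every sample. The estimator therefore does not have to be localized before the first-order conditions are used. The concavity of SCAD causes no difficulty, because any nondecreasing penalty pulls an irrelevant coefficient toward zero, which is its true value. Only the slopes at the relevant coefficients enter the error bound, and these become negligible for both penalties.

Like the original theorems, the results are pointwise in $\boldsymbol\beta_0$ and concern fixed $p$. They do not cover coefficients that shrink with $n$, for which sparse estimators can behave poorly (Leeb and Pötscher 2008).

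## Appendix: Proofs of theorems

### The basic inequality

Let $\hat{\boldsymbol\beta}$ be a local minimizer of (3), with either penalty or with none. Put

$$
\mathbf u=\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta_0),\qquad d_j=\sqrt n\,p_{nj}'(|\hat\beta_j|)\ge0,
$$

and denote the scores at $\boldsymbol\beta_0$ and at $\hat{\boldsymbol\beta}$ by

$$
\mathbf z=\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_i\,g_\tau(\epsilon_i),\qquad
\mathbf s=\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_i\,g_\tau\big(\epsilon_i-\mathbf x_i^{\mathrm T}\mathbf u/\sqrt n\big).
$$

Since $\mathrm E\|\mathbf z\|^2=\sigma_{g_\tau}^2\operatorname{tr}\Sigma_n$, we have $\mathbf z=O_p(1)$. By (1),

$$
\mathbf s=\mathbf z-H\mathbf u,\qquad H=\frac1n\sum_{i=1}^n\bar h\big(\epsilon_i,\mathbf x_i^{\mathrm T}\mathbf u/\sqrt n\big)\,\mathbf x_i\mathbf x_i^{\mathrm T}. \tag{4}
$$

By (2), $\kappa\Sigma_n\preceq H\preceq2\Sigma_n$. So for large $n$ the eigenvalues of $H$ lie in a fixed nonrandom interval $[c,C]$ with $c>0$.

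The gradient of the loss at $\hat{\boldsymbol\beta}$ is $-\sqrt n\,\mathbf s$. At a local minimizer, the directional derivatives of $R_n$ in both directions of each coordinate axis are nonnegative. Therefore

$$
|s_j|\le d_j\ \text{ for all } j,\qquad s_j=d_j\operatorname{sgn}(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0. \tag{5}
$$

For $j>q$ we have $u_j=\sqrt n\hat\beta_j$, so (5) gives $u_js_j\ge0$. Consequently,

$$
c\|\mathbf u\|^2\le\mathbf u^{\mathrm T}H\mathbf u=\mathbf u^{\mathrm T}\mathbf z-\mathbf u^{\mathrm T}\mathbf s\le\|\mathbf u\|\Big(\|\mathbf z\|+\sum_{j\le q}|s_j|\Big),
$$

which yields the basic inequality

$$
c\|\mathbf u\|\le\|\mathbf z\|+\sum_{j\le q}d_j. \tag{6}
$$

### Proof of Theorem 1

For SCAD, $d_j\le\sqrt n\lambda_n$, so (6) gives

$$
c\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le\|\mathbf z\|/\sqrt n+q\lambda_n=o_p(1).
$$

With probability tending to one, therefore, $|\hat\beta_j|>a\lambda_n$ for all $j\le q$. On this event $d_1=\dots=d_q=0$, and (6) becomes $c\|\mathbf u\|\le\|\mathbf z\|$. □

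### Proof of Theorem 2

For $j>q$, Theorem 1 and $\sqrt n\lambda_n\to\infty$ show that $|\hat\beta_j|\le\lambda_n$, and hence $d_j=\sqrt n\lambda_n$, with probability tending to one. Together with the preceding proof, this gives

$$
d_j\xrightarrow{\mathcal P}0\quad(j\le q),\qquad d_j\xrightarrow{\mathcal P}\infty\quad(j>q). \tag{7}
$$

From here on we use nothing about the penalty beyond (5)–(7).

(a) By (6) and (7), $\mathbf u=O_p(1)$, and then $\mathbf s=O_p(1)$ by (4). For $j>q$, (5) and (7) give

$$
P(\hat\beta_j\ne0)\le P(|s_j|=d_j)\to0 .
$$

(b) By (5) and (7), $\mathbf s_1=o_p(1)$. On the event $\mathbf u_2=\mathbf 0$, whose probability tends to one, the first block of (4) reads

$$
\mathbf u_1=H_{11}^{-1}(\mathbf z_1-\mathbf s_1).
$$

By Slutsky's theorem, it remains to show that

$$
\mathbf z\xrightarrow{\mathcal L}N(\mathbf 0,\sigma_{g_\tau}^2\Sigma)\qquad\text{and}\qquad H\xrightarrow{\mathcal P}\mu_{h_\tau}\Sigma. \tag{8}
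$$

Condition 2 gives $\|\mathbf x_n\|^2/n=\operatorname{tr}\Sigma_n-(1-1/n)\operatorname{tr}\Sigma_{n-1}\to0$, and hence $m_n=\max_{i\le n}\|\mathbf x_i\|/\sqrt n\to0$.

By the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27), a sum of independent centered vectors $\mathbf v_{ni}$ converges in law to $N(\mathbf 0,V)$ if its covariance matrix tends to $V$ and $\sum_i\mathrm E[\|\mathbf v_{ni}\|^2I(\|\mathbf v_{ni}\|>\xi)]\to0$ for every $\xi>0$. For $\mathbf z$, the covariance matrix is $\sigma_{g_\tau}^2\Sigma_n$ and the last sum is at most

$$
\operatorname{tr}\Sigma_n\cdot\mathrm E\big[g_\tau(\epsilon_1)^2I\big(m_n|g_\tau(\epsilon_1)|>\xi\big)\big]\to0 .
$$

This proves the first limit in (8).

For the second, let $H^0=n^{-1}\sum_i h_\tau(\epsilon_i)\mathbf x_i\mathbf x_i^{\mathrm T}$. Its mean is $\mu_{h_\tau}\Sigma_n$, and each entry has variance at most $4m_n^2\operatorname{tr}\Sigma_n\to0$. Thus $H^0\xrightarrow{\mathcal P}\mu_{h_\tau}\Sigma$. Fix $\eta>0$. With probability tending to one, $m_n\|\mathbf u\|\le\eta$, and then (2) gives

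$$
\|H-H^0\|\le\frac2n\sum_{i=1}^n\|\mathbf x_i\|^2I(|\epsilon_i|\le\eta). \tag{9}
$$

By Markov's inequality, for every $\xi>0$,

$$
\limsup_nP(\|H-H^0\|>\xi)\le2\xi^{-1}\operatorname{tr}\Sigma\cdot P(|\epsilon_1|\le\eta).
$$

The right side tends to zero as $\eta\downarrow0$, because $P(\epsilon_1=0)=0$. This proves (8). □

### Proof of Theorem 3

It suffices to verify (7). Inequality (6) with no penalty gives $\sqrt n(\tilde{\boldsymbol\beta}-\boldsymbol\beta_0)=O_p(1)$. Hence

$$
d_j=\sqrt n\lambda_n|\tilde\beta_j|^{-\gamma}\xrightarrow{\mathcal P}0\quad(j\le q),\qquad
d_j=n^{(\gamma+1)/2}\lambda_n|\sqrt n\tilde\beta_j|^{-\gamma}\xrightarrow{\mathcal P}\infty\quad(j>q).\qquad\square
$$

### Proof of Corollary 1

Condition 1 was used only to obtain $\mathbf z=O_p(1)$ and (8). Conditions 3(i) and 4 and the Lindeberg–Feller theorem give $\mathbf z\xrightarrow{\mathcal L}N(\mathbf 0,\Sigma^{g_\tau})$. The mean of $H^0$ now tends to $\Sigma^{h_\tau}$, and the variance bound is unchanged. Condition 3(ii) and Markov's inequality applied to (9) give $H-H^0=o_p(1)$. □

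### Examples for Remark 2

Take $p=q=1$ and $x_i=1$, with the penalty and tuning of Theorem 2 or 3. In both examples the errors are independent, with bounded variances, finite fourth moments and continuous positive densities, and Condition 4 holds. In particular $z=O_p(1)$, so the arguments above still give $u=O_p(1)$ and $s=o_p(1)$.

*Only Condition 3(i) fails.* Let $\tau=1/2$ and let the $e_i$ be i.i.d. $N(0,1)$. Independently for each $i$, set $\epsilon_i=ie_i$ with probability $i^{-2}$ and $\epsilon_i=e_i$ otherwise. Then $\mathrm{Var}\,\epsilon_i=2-i^{-2}$, so the asserted limit would be $N(0,2)$. But $H=1$, and by the Borel–Cantelli lemma, almost surely $\epsilon_i=e_i$ for all large $i$. Hence $u=z-s\xrightarrow{\mathcal L}N(0,1)$.

*Only Condition 3(ii) fails.* Let $\tau\ne1/2$, let the $e_i$ be i.i.d. normal with unit variance and $\tau$th expectile zero, and put $\mu=\mathrm Eh_\tau(e_1)$. Set $\epsilon_i=e_i$ for odd $i$ and $\epsilon_i=2^{-i}e_i$ for even $i$. The even errors are absolutely summable almost surely, and $g_\tau$ is Lipschitz, so the even terms of $s$ sum to $-h_\tau(-u)u/2+o_p(1)$. By the argument for (8), the odd terms sum to $z-\mu u/2+o_p(1)$. Thus

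$$
\{\mu+h_\tau(-u)\}\,u=2z+o_p(1).
$$

Here $z$ has a nondegenerate centered normal limit, and the left side has different slopes for $u>0$ and $u<0$. The limit law of $u$ is therefore not normal.
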